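\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{Divergence and Universal Dynamics of the Projection DC Algorithm for Polynomial Two-Stage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the gradient projection method, also known as the projection DC algorithm, for two-stage stochastic programs in
which the recourse policy is a decision variable. For polynomial data, compact semialgebraic constraints and finitely
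many scenarios, this method with a small constant step size always converges. We show that with a single uniformly
distributed random parameter it can instead reproduce any bounded polynomial dynamics. Given a polynomial vector field
and a compact invariant set of its flow, we construct a polynomial problem, with a linear program over a cube as the
second stage, for which a block of the first stage iterates is asymptotic to an exact trajectory of the field in
logarithmic time. This holds for all sufficiently small step sizes with divergent sum and all feasible starting points
whose remaining first stage coordinates are positive. If the invariant set is convex, then every orbit in its interior
occurs. We also give a polynomial problem with nonconvex constraints for which, under the same conditions, the iterates
have no strong cluster points and all their weak cluster points are infeasible.
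\end{abstract}

\section{Introduction}

A two-stage stochastic program can be written as a single minimization problem over a first stage vector and a recourse
policy, that is, a function of the random parameter \cite{SDR}. Dolgopolik \cite{Dolgopolik} studied exact penalty
functions for this variational formulation. He observed that they are DC (difference-of-convex) functionals when the
data are DC, and proposed to minimize them by methods of DC optimization. Nonconvex two-stage problems and algorithms
for them were also considered in \cite{LiuCuiPangSen,LiCui,ZhangWang}. The variational formulation has the attraction
that the policy can be improved step by step together with the first stage decision, so that no second stage problem
has to be solved. The basic question is whether the decisions generated in this way converge.

For finitely many scenarios and semialgebraic data the answer is positive. The gradient inequality of {\L}ojasiewicz and
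Kurdyka \cite{Lojasiewicz,Kurdyka} forces bounded sequences of standard descent methods to converge
\cite{AbsilMahonyAndrews,ABS,LeThiHuynhPham}, although this is false for general $C^\infty$ functions \cite{PalisDeMelo}.
The theory extends to expectations with respect to subanalytic densities, as long as the decision variable is finite
dimensional \cite{CluckersMiller,BolteLePauwels,Portales}; see also \cite{Atenas} for a recent stochastic method based on
the same inequality. Infinite dimensional gradient inequalities usually require a Fredholm property
\cite{Simon,ChoiJeongSeo}, which functionals of policies need not have. Without it the inequality can fail
\cite{HarauxJendoubi}, but this alone does not imply divergence.

The closest earlier result known to us is due to Park and Pego \cite{ParkPego}. They proved that solutions of the
nonlocal gradient flow $\partial_t u = -g(u) + \int g(u)$ with a cubic polynomial $g$ may diverge, if the initial datum
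takes infinitely many values. As they emphasize, their initial data are nongeneric and highly unstable, and the limit
sets are one dimensional. One could therefore still hope that for polynomial data divergence is confined to exceptional
starting points, or that it is excluded by convexity of the second stage problem.

Our main result, Theorem~\ref{thrm:Universality}, shows that neither is true, and that the limiting behaviour can be
prescribed. We consider the gradient projection method, which for convex constraints is the projection DC algorithm
\cite{PhamLeThi}. Let $\phi_s$ be the flow of a polynomial vector field on a compact invariant set $Z$. We construct a
polynomial two-stage problem with first stage variable $(a, z) \in [0, 1]^m \times Z$, one uniformly distributed random
parameter, and a linear second stage problem over $[0, 1]^m$, such that
\[
  z_k = \phi_{\gamma \log k}(\zeta) + O(k^{-1/10}) \quad \text{for some } \zeta \in Z.
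\]
Here $\gamma > 0$ is fixed, and the formula holds for every sufficiently small constant step size and \emph{every}
feasible starting point at which the components of $a$ are positive. Variable step sizes are covered as well. If $Z$ is
convex, then $\zeta$ depends continuously on the starting point and all orbits in the interior of $Z$ occur. Thus a
method that decreases a polynomial objective at each step can follow a periodic, quasiperiodic or chaotic orbit forever,
and it can diverge from an open set of starting points.

The usual substitute for convergence is the statement that all cluster points are stationary.
Theorem~\ref{thrm:NoClusterPoints} shows that this statement can be vacuous. For a polynomial problem with nonconvex
constraints the iterates have no strong cluster points, and no weak cluster point is feasible. This differs from the
classical failure of strong convergence for convex functionals \cite{Baillon}, where the weak limit is a minimizer.

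The mechanism is the following. When a first stage variable moves, the policy lags behind the optimal one on a thin
layer of scenarios. The lag acts as a friction force proportional to the square root of the velocity, and it slows the
variable down so much that the forces it exerts on other variables are no longer summable. The friction coefficient can
be chosen independently of the expected recourse function, and we use this freedom to make these forces add up to a
given vector field. Two classical tools enter the proof: comparison with travelling fronts, as in \cite{FifeMcLeod}, and
shadowing of pseudotrajectories with rapidly decaying errors, as in \cite{BenaimHirsch}. Embeddings of prescribed
dynamics are known for systems that are not of gradient type; see, e.g., \cite{Tao}.

Section~\ref{sect:Preliminaries} describes the problem and the method. Section~\ref{sect:SingleVariable} determines the
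asymptotics of one first stage variable coupled with one recourse variable. The main results are stated and proved in
Section~\ref{sect:Main}, where Subsection~\ref{subsect:Linear} deals with linear recourse and
Subsection~\ref{subsect:Nonconvex} with nonconvex recourse.

\section{Preliminaries}
\label{sect:Preliminaries}

Throughout the paper $\Omega = [0, 1]$, the probability $P$ is the Lebesgue measure, and $\E$ is the integral with
respect to $P$. We write $|\cdot|$ for the Euclidean norm, $\Pi_S(v)$ for the set of points of $S$ nearest to $v$, and
$\rho_+ = \max\{ \rho, 0 \}$. The projection onto $[0, 1]$ is denoted by $\Pi$. Relations between functions of
$\omega$ are understood almost everywhere.

Let $A \subset \R^d$ and $Y \subset \R^m$ be nonempty compact sets, and let $f = f(x, y, \omega)$ be a polynomial. The
two-stage problem of minimizing $Q(x) = \E[\min_{y \in Y} f(x, y, \cdot)]$ over $A$ has the variational formulation
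\[
  \min \: \I(x, y) = \E\big[ f(x, y(\cdot), \cdot) \big] \quad \text{subject to} \quad
  x \in A, \quad y(\omega) \in Y.
  \eqno{(\mathcal{P})}
\]
Its feasible set $\F$ lies in the Hilbert space $X = \R^d \times L^2(\Omega; \R^m)$, whose norm is denoted by
$\| \cdot \|$. For $u = (x, y) \in \F$ put
$\nabla \I(u) = (\E[\nabla_x f(x, y(\cdot), \cdot)], \nabla_y f(x, y(\cdot), \cdot))$.

\begin{definition}
A \textit{run} of the gradient projection method with step sizes $\tau_k > 0$ is a sequence $u_k = (x_k, y_k) \in \F$,
$k \ge 0$, such that
\begin{equation} \label{eq:Method}
\begin{split}
  x_{k + 1} &\in \Pi_A\Big( x_k - \tau_k \E\big[ \nabla_x f(x_k, y_k(\cdot), \cdot) \big] \Big),
  \\
  y_{k + 1}(\omega) &\in \Pi_Y\Big( y_k(\omega) - \tau_k \nabla_y f(x_k, y_k(\omega), \omega) \Big).
\end{split}
\end{equation}
The \textit{times} of the run are $t_k = t_0 + \sum_{i < k} \tau_i$, where $t_0 \ge 1$. Unless stated otherwise,
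$t_0 = 1$.
\end{definition}

Let $L > 0$ be a Lipschitz constant of $\nabla_{x, y} f(\cdot, \omega)$ on $\co A \times \co Y$, common to all
$\omega \in \Omega$, and let $\tau_k \le 1/(2L)$. Put
$R_k = \langle \nabla \I(u_k), u_k - u_{k + 1} \rangle / \tau_k$. The point $u_{k + 1}$ is no farther from
$u_k - \tau_k \nabla \I(u_k)$ than $u_k$ is. Together with the inequality
$\I(u_{k + 1}) \le \I(u_k) - \tau_k R_k + \frac{L}{2} \| u_{k + 1} - u_k \|^2$ this gives
\begin{equation} \label{eq:Descent}
  \| u_{k + 1} - u_k \|^2 \le 2 \tau_k^2 R_k, \qquad R_k \le 2 \| \nabla \I(u_k) \|^2, \qquad
  \I(u_{k + 1}) \le \I(u_k) - \frac{\tau_k}{2} R_k.
\end{equation}
If $A$ and $Y$ are Cartesian products, then \eqref{eq:Method} acts on each factor separately, and each factor contributes
a nonnegative term to $R_k$.

\begin{remark}
For convex $A$ and $Y$ and $\tau_k \equiv \tau$, method \eqref{eq:Method} is the DC algorithm for the decomposition
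$\I = \frac{1}{2\tau} \| \cdot \|^2 - ( \frac{1}{2\tau} \| \cdot \|^2 - \I )$ into functionals that are convex on $\F$.
If $Y = [0, 1]^m$, one may also replace the constraint on $y$ by the penalty term
$c \, \E[\max_j \{ 0, -y_j, y_j - 1 \}]$ from \cite{Dolgopolik} and include it in the first functional. The iterates from
a feasible starting point do not change, provided $c$ is at least the maximum of the $\ell^1$ norm of $\nabla_y f$ on
$A \times Y \times \Omega$. Indeed, at a point of $Y$ the subdifferential of $\max_j \{ 0, -y_j, y_j - 1 \}$ consists of
all normal vectors to $Y$ with $\ell^1$ norm at most one.
\end{remark}

\section{Asymptotics of a Single Recourse Variable}
\label{sect:SingleVariable}

Our problems are assembled from integrands $(\omega - a) y + a^2/2$ with $a, y \in [0, 1]$. For a measurable policy
$y \colon \Omega \to [0, 1]$ the expectation of this integrand is
\begin{equation} \label{eq:Gap}
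  \Gamma(a, y) = \int_0^1 |\omega - a| \, \big| y(\omega) - \mathbf{1}_{[0, a]}(\omega) \big| \, d\omega
  \ge \frac{1}{2} \big( \E[y] - a \big)^2,
\end{equation}
where the inequality follows from $\E[\omega y] \ge \E[y]^2/2$. In particular, the optimal policy is
$\mathbf{1}_{[0, a]}$ and the optimal value is zero for all $a$.

Fix $B \ge 1$ and $\nu \in \{ 2, 3 \}$, and put $N = 2\nu - 1$. In this section we study the recursion
\begin{equation} \label{eq:Recursion}
\begin{split}
  a_{k + 1} &= a_k + \tau_k \Big( b_k \big( \E[y_k] - a_k \big) - q_k a_k^{\nu} \Big),
  \\
  y_{k + 1}(\omega) &= \Pi\big( y_k(\omega) + \tau_k b_k (a_k - \omega) \big).
\end{split}
\end{equation}
Here $a_0$ and $y_0(\omega)$ belong to $[0, 1]$, and $b_k, q_k \in [1/B, B]$ and $\tau_k \in (0, 1/(4B)]$ are arbitrary
given numbers with $\sum_k \tau_k = \infty$. Put $h_k = \tau_k b_k$ and $\lambda_k = q_k / b_k$.

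One has $a_k/2 \le a_{k + 1} \le 1$. Since $\tau_k (b_k + \nu q_k) \le 1$, the map
$S_k \colon (a_k, y_k) \mapsto (a_{k + 1}, y_{k + 1})$ preserves the componentwise order. We locate the state by the
numbers
\[
  l_k = \max\big\{ \alpha \in [0, a_k] \bigm| y_k = 1 \text{ on } [0, \alpha] \big\}, \quad
  r_k = \min\big\{ \alpha \in [a_k, 1] \bigm| y_k = 0 \text{ on } [\alpha, 1] \big\}.
\]
The sequence $\{ r_k \}$ is nonincreasing, because $a_{k + 1} \le \max\{ a_k, \E[y_k] \} \le r_k$ and $y_{k + 1} = 0$ on
$[r_k, 1]$.

\begin{lemma} \label{lem:Fronts}
There exist $C_0, \delta > 0$ with $C_0 \delta \le 1/2$, depending only on $B$, with the following property. Let
$k < k'$ and $0 < l_k \le r_k \le \delta$. Denote by $\lambda_-$ and $\lambda_+$ the least and the greatest of the
numbers $\lambda_i$, $k \le i < k'$, and put $H = \sum_{k \le i < k'} h_i$. Then $l_{k'} > 0$ and
\[
  (1 - C_0 r_k) \Big( r_k^{-N} + \frac{9N}{8} \lambda_-^2 H \Big) \le r_{k'}^{-N} \le l_{k'}^{-N}
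  \le (1 + C_0 r_k) \Big( l_k^{-N} + \frac{9N}{8} \lambda_+^2 H \Big).
\]
\end{lemma}

\begin{proof}
Let $\psi(\rho) = (1 - \rho_+^2)_+$, so that $\int_0^\infty \psi = 2/3$. For $\sigma > 0$, $h \in (0, 1]$,
$v = h \sigma^2 / 2$ and all $\rho \in \R$ one has
\begin{equation} \label{eq:Profile}
  \Pi\Big( \psi\Big( \frac{\rho}{\sigma} \Big) - h (\rho + \sigma^2) \Big)
  \le \psi\Big( \frac{\rho + v}{\sigma} \Big)
  \le \Pi\Big( \psi\Big( \frac{\rho}{\sigma} \Big) - h \rho \Big).
\end{equation}
The right inequality is trivial for $\rho \le 0$, and for $\rho > 0$ it follows from
$(\rho + v)^2 \ge \rho^2 + h \sigma^2 \rho$. The left one is trivial if $\rho + v \le 0$ or $\rho \ge \sigma$. Otherwise
it follows from $(\rho + v)^2 - \rho_+^2 \le 2 v (\rho + v) \le h \sigma^2 (\rho + \sigma^2)$.

Below $\delta$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $B$. Given $\mu \in (0, 2B^2]$ and
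$\beta_k \in (0, 2 r_k]$, define for $i \ge k$
\[
  \sigma_i = \mu \beta_i^{\nu}, \qquad \beta_{i + 1} = \beta_i - \frac{1}{2} h_i \sigma_i^2
  = \beta_i \Big( 1 - \frac{1}{2} h_i \mu^2 \beta_i^N \Big).
\]
Both sequences are positive and decreasing, and summing the increments of $\beta_i^{-N}$ gives
\begin{equation} \label{eq:Beta}
  \beta_{k'}^{-N} = \beta_k^{-N} + \frac{N}{2} \mu^2 H \big( 1 + O(r_k) \big).
\end{equation}

\textbf{Lower front.} Take $\mu = 3 \lambda_+ / 2$, $\beta_k = l_k - \mu l_k^{\nu}$ and
$\eta_i(\omega) = \psi((\omega - \beta_i)/\sigma_i)$. Since $\beta_k + \sigma_k \le l_k$, one has
$(\beta_k, \eta_k) \le (a_k, y_k)$. For $k \le i < k'$ the first component of $S_i(\beta_i, \eta_i)$ is
\[
  \beta_i + h_i \Big( \frac{2}{3} \sigma_i - \lambda_i \beta_i^{\nu} \Big) \ge \beta_i \ge \beta_{i + 1}.
\]
By the right inequality in \eqref{eq:Profile} with $\rho = \omega - \beta_i$, the second component is at least
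$\psi((\omega - \beta_{i + 1})/\sigma_i) \ge \eta_{i + 1}(\omega)$. As $S_i$ preserves the order, induction yields
$(\beta_{k'}, \eta_{k'}) \le (a_{k'}, y_{k'})$. Hence $l_{k'} \ge \beta_{k'}$, and \eqref{eq:Beta} gives the upper
estimate.

\textbf{Upper front.} Take $\mu = \frac{3}{2} \lambda_- (1 - C_1 r_k)$, $\beta_k = r_k + 16 B^2 r_k^2$, and
\[
  \alpha_i = \beta_i - \sigma_i - \sigma_i^2, \qquad
  \eta_i(\omega) = \psi\Big( 1 + \frac{\omega - \beta_i}{\sigma_i} \Big).
\]
Then $\alpha_k \ge r_k$, so that $(\alpha_k, \eta_k) \ge (a_k, y_k)$. Since $\sigma_i = O(r_k)$ and
$\alpha_i = \beta_i (1 + O(r_k))$, one can fix $C_1 = C_1(B)$ so large that
$\frac{2}{3} \sigma_i + \frac{3}{2} \sigma_i^2 \le \lambda_- \alpha_i^{\nu}$. The first component of
$S_i(\alpha_i, \eta_i)$ is then
\[
  \alpha_i + h_i \Big( \sigma_i^2 + \frac{2}{3} \sigma_i - \lambda_i \alpha_i^{\nu} \Big)
  \le \alpha_i - \frac{1}{2} h_i \sigma_i^2 \le \alpha_{i + 1}.
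\]
By the left inequality in \eqref{eq:Profile} with $\rho = \omega - \beta_i + \sigma_i$, the second component is at most
$\psi(1 + (\omega - \beta_{i + 1})/\sigma_i) \le \eta_{i + 1}(\omega)$. Therefore
$(\alpha_{k'}, \eta_{k'}) \ge (a_{k'}, y_{k'})$ and $r_{k'} \le \beta_{k'}$. Now \eqref{eq:Beta} gives the lower
estimate.
\end{proof}

The condition $l_k > 0$ is eventually satisfied whatever the initial policy is.

\begin{lemma} \label{lem:Positivity}
Let $a_0 \ge \alpha > 0$. There exists $k_1$, depending only on $\alpha$, $B$ and the step sizes, such that
$l_k \ge 2^{-k} \alpha$ for all $k \ge k_1$.
\end{lemma}

\begin{proof}
Put $\vartheta = \tau_0 \alpha / (2B)$. On $[0, \alpha/2]$ one has $y_1 \ge \vartheta$, and hence
$y_k(\omega) \ge \vartheta - B t_k \omega$ for $k \ge 1$. Thus $\E[y_k] \ge \vartheta^2 / (2 B t_k)$. Summing the first
equation in \eqref{eq:Recursion} one gets
\[
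  2B \sum_{i < k} \tau_i a_i \ge \sum_{i < k} h_i \E[y_i] - 1
  \ge \frac{\vartheta^2}{2B^2} \sum_{1 \le i < k} \frac{\tau_i}{t_i} - 1.
\]
The right-hand side tends to infinity. Choose $k_1$ so that it exceeds $4B^2$ for $k \ge k_1$. For such $k$, for
$\omega \le 2^{-k} \alpha$ and $i < k$ one has $\omega \le a_i/2$, and therefore
$y_{i + 1}(\omega) \ge \min\{ 1, y_i(\omega) + \tau_i a_i / (2B) \}$. Consequently $y_k(\omega) = 1$. Since also
$a_k \ge 2^{-k} \alpha$, the lemma follows.
\end{proof}

For slowly varying coefficients the two estimates of Lemma~\ref{lem:Fronts} give an asymptotic formula.

\begin{lemma} \label{lem:Law}
Let $t_0, M \ge 1$, $0 < l_0 \le r_0 \le \delta$ and $t_0/M \le r_0^{-N} \le l_0^{-N} \le M t_0$. Then
\begin{equation} \label{eq:Crude}
  t_k / C \le r_k^{-N} \le a_k^{-N} \le l_k^{-N} \le C t_k \quad \forall k \ge 0,
\end{equation}
where $C$ depends only on $B$ and $M$. If, in addition,
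\begin{equation} \label{eq:Slow}
  |\lambda_{k'} - \lambda_k| \le M' \Big( \frac{t_{k'} - t_k}{t_k} + t_k^{-1/5} \Big) \quad \forall k' \ge k \ge 0,
\end{equation}
then, with $C$ depending only on $B$, $M$ and $M'$,
\begin{equation} \label{eq:Law}
  r_0^{-N} - C t_k^{9/10} \le a_k^{-N} - \frac{9N}{8} \sum_{i < k} \tau_i \frac{q_i^2}{b_i}
  \le l_0^{-N} + C t_k^{9/10} \quad \forall k \ge 0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:Fronts}, applied to the indices $0$ and $k$, gives \eqref{eq:Crude}. In particular,
$r_k \le C t_k^{-1/5}$.

Put $k(0) = 0$, and let $k(n + 1)$ be the least index with $t_{k(n + 1)} \ge t_{k(n)} + t_{k(n)}^{9/10}$. Fix $n$, write
$t = t_{k(n)}$, and let $k(n) < k \le k(n + 1)$. For this pair of indices $H \le C t^{9/10}$, and
$\lambda_+^2 - \lambda_-^2 \le C t^{-1/10}$ by \eqref{eq:Slow}. Lemma~\ref{lem:Fronts} and \eqref{eq:Crude} yield
\[
  l_k^{-N} - l_{k(n)}^{-N} - C t^{4/5} \le \frac{9N}{8} \sum_{k(n) \le i < k} h_i \lambda_i^2
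  \le r_k^{-N} - r_{k(n)}^{-N} + C t^{4/5}.
\]
Add these inequalities over consecutive blocks. An interval $[T, 2T)$ contains at most $T^{1/10} + 1$ of the times
$t_{k(n)}$, so the error terms up to time $t_k$ sum to at most $C t_k^{9/10}$. Since
$h_i \lambda_i^2 = \tau_i q_i^2 / b_i$ and $l_k \le a_k \le r_k$, we obtain \eqref{eq:Law}.
\end{proof}

\section{Two-Stage Stochastic Programs with Prescribed Dynamics}
\label{sect:Main}

Let $V$ be a polynomial vector field on $\R^n$ and let $Z$ be a nonempty compact \textit{invariant} set. This means that
the solution $\phi_s(z)$ of $dz/ds = V(z)$ starting at any $z \in Z$ exists and stays in $Z$ for all $s \in \R$. After a
rescaling we may and do assume that $Z \subset [-1, 1]^n$.

In all problems below the first stage variable is $x = (a, z)$, where $a$ belongs to a unit cube and $z \in Z$. We denote
by $\F_+$ the set of feasible points at which all components of $a$ are positive. It is open and dense in $\F$.

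\subsection{Linear Recourse}
\label{subsect:Linear}

\begin{theorem} \label{thrm:Universality}
Let $V$ be a polynomial vector field on $\R^n$ with a nonempty compact invariant set $Z \subset [-1, 1]^n$. Put
$m = 2n + 1$, $A = [0, 1]^m \times Z$ and $Y = [0, 1]^m$. There exist $\gamma, \overline{\tau} > 0$ and a polynomial
$f(x, y, \omega)$, affine in $y$, such that the optimal solutions of $(\mathcal{P})$ are the feasible points with $a = 0$
and $y = 0$, and the following statements hold for any step sizes $\tau_k \in (0, \overline{\tau}]$ with
$\sum_k \tau_k = \infty$.
\begin{enumerate}
\item For every run with $u_0 \in \F_+$ one has $a_k \to 0$ and $y_k \to 0$ in $L^2$, and there is a unique
$\zeta \in Z$ such that, for some constant $C$,
\begin{equation} \label{eq:Shadowing}
  \big| z_k - \phi_{\gamma \log t_k}(\zeta) \big| \le C t_k^{-1/10} \quad \forall k \ge 0.
\end{equation}
The constant can be chosen to depend only on the problem, the step sizes and a positive lower bound for the components
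of $a_0$.

\item If $Z$ is convex, then the map $u_0 \mapsto \zeta$ is continuous on $\F_+$, and its range meets every orbit of $V$
that passes through the interior of $Z$.
\end{enumerate}
\end{theorem}

We first construct the integrand. Let $K \ge 1$ bound both $|V|$ and the Lipschitz constant of $V$ on $[-1, 1]^n$, and
let $0 < \gamma \le 1/(20K)$. Denote the coordinates of $z$ and $V$ by $z^{(i)}$ and $V^{(i)}$, and put
$J = \{ -n, \ldots, n \}$. For $1 \le i \le n$ and $j \in J$ define the polynomials
\begin{gather}
  p_0 = 1, \qquad p_{\pm i} = 2 \pm z^{(i)}, \qquad
  \widehat{p}_j = p_j - \gamma \langle \nabla p_j, V \rangle,
  \label{eq:P}
  \\
  g_{\pm i} = \widehat{p}_{\pm i} \Big( K \widehat{p}_{\mp i} \pm \frac{1}{4} V^{(i)} \Big), \qquad
  g_0 = 100 n K - \sum_{j \ne 0} p_j g_j.
  \notag
\end{gather}
On $[-1, 1]^n$ one has $1 \le p_j \le 3$, $1/2 \le \widehat{p}_j \le 7/2$ and $0 < g_{\pm i} < 14 K$, and hence
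$g_0 > 0$. Since $\widehat{p}_i + \widehat{p}_{-i} = 4$, one has $g_i - g_{-i} = V^{(i)}$. The sum
$\sum_{j \in J} p_j g_j$ is constant, and therefore
\begin{equation} \label{eq:Decomposition}
  - \sum_{j \in J} p_j \nabla g_j = \sum_{j \in J} g_j \nabla p_j = V.
\end{equation}
There is $K_1 \ge 1$ such that $\sum_{j \in J} |\nabla g_j| \le K_1$ on $[-1, 1]^n$ for all $\gamma \le 1/(20K)$. We fix
$\gamma = \min\{ 1/(20K), 1/(1000 K_1) \}$ and put
\begin{equation} \label{eq:QB}
  q_j = \gamma g_j, \qquad b_j = \frac{81}{8} \, \frac{p_j^2 q_j^2}{\widehat{p}_j}, \qquad j \in J.
\end{equation}
Each $b_j$ is a polynomial, because $\widehat{p}_j$ divides $g_j$.

For use in Subsection~\ref{subsect:Nonconvex} we allow a further finite index set $J'$, disjoint from $J$. For each
$j \in J'$ let there be given a unit vector $e_j \in \R^2$, an affine function $p_j(z)$, and a polynomial $b_j(z)$ such
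that
\begin{equation} \label{eq:Passive}
  |\nabla p_j| \le 1, \quad 1 \le p_j \le 4, \quad b_j > 0, \quad
  b_j \widehat{p}_j = \frac{225}{8} p_j^2 \quad \text{on } Z,
\end{equation}
where $\widehat{p}_j$ is defined as in \eqref{eq:P}. If $J' \ne \emptyset$, there is an additional second stage variable
$w$ in the unit circle $\mathbb{S} \subset \R^2$. With $a_j, y_j \in [0, 1]$ for $j \in J \cup J'$, define
\begin{multline} \label{eq:Integrand}
  f = \sum_{j \in J \cup J'} b_j(z) \Big( (\omega - a_j) y_j + \frac{a_j^2}{2} \Big)
  + \sum_{j \in J} q_j(z) \frac{a_j^3}{3}
  \\
  + \sum_{j \in J'} \Big( \frac{a_j^4}{4} - \frac{\gamma \omega}{20} a_j^5 \langle e_j, w \rangle \Big).
\end{multline}
Theorem~\ref{thrm:Universality} corresponds to $J' = \emptyset$. The three lemmas below hold for any $J'$.

Choose $B \ge 2$ such that all $b_j$ and $q_j$ take values in $[1/B, B]$ on $Z$, and put
$\overline{\tau} = \min\{ 1/(4B), 1/(2L) \}$. From now on all runs start in $\F_+$ and have step sizes as in the theorem.
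Put $\nu_j = 2$ for $j \in J$, $\nu_j = 3$ for $j \in J'$, and $N_j = 2 \nu_j - 1$. Along a run, each pair
$(a_{j, k}, y_{j, k})$ satisfies \eqref{eq:Recursion} with $\nu = \nu_j$ and the coefficients $b_{j, k} = b_j(z_k)$ and
\[
  q_{j, k} = q_j(z_k) \quad (j \in J), \qquad
  q_{j, k} = 1 - \frac{\gamma}{4} a_{j, k} \E\big[ \omega \langle e_j, w_k \rangle \big] \quad (j \in J').
\]
No projection of $a_j$ is needed, since \eqref{eq:Recursion} keeps it in $(0, 1]$. We write $l_{j, k}$ and $r_{j, k}$
for the corresponding numbers from Section~\ref{sect:SingleVariable}, and put
$\Gamma_k = \sum_j \Gamma(a_{j, k}, y_{j, k})$. The functional $\I$ is bounded above and below on $\F$ by positive
multiples of
\begin{equation} \label{eq:Comparable}
  \sum_{j \in J \cup J'} \Big( \Gamma(a_j, y_j) + a_j^{\nu_j + 1} \Big).
\end{equation}
Hence the optimal value is zero, and it is attained exactly when all $a_j$ and $y_j$ vanish.

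The first lemma shows that the dependence of $b_j$ on $z$ produces only a summable force on $z$.

\begin{lemma} \label{lem:Energy}
Let $t_0 \ge 1$ and $\I(u_0) \le M t_0^{-4/5}$. Then for all $k \ge 0$
\[
  \I(u_k) \le C t_k^{-4/5}, \qquad \sum_{i \ge k} \tau_i \Gamma_i \le C t_k^{-1/5}, \qquad
  \sum_{i < k} t_i \tau_i \Gamma_i \le C t_k^{4/5},
\]
where $C$ depends only on the problem and $M$.
\end{lemma}

\begin{proof}
Fix $j$ and $k$, and write $a = a_{j, k}$, $y = y_{j, k}$, $y' = y_{j, k + 1}$. On the set
$S = \{ y' \ne \mathbf{1}_{[0, a]} \}$ the projection in \eqref{eq:Recursion} is inactive, so that
$|y' - y| = \tau_k b_{j, k} |\omega - a|$ there. By \eqref{eq:Descent},
\[
  \frac{P(S)^3}{12} \le \int_S |\omega - a|^2 \, d\omega \le 2 B^2 R_k.
\]
The Cauchy--Schwarz inequality gives $\Gamma(a, y') \le \int_S |\omega - a| \, d\omega \le C R_k^{2/3}$. The
contribution of $y_j$ to $\tau_k R_k$ equals $b_{j, k} (\Gamma(a, y) - \Gamma(a, y'))$. Since $R_k$ is bounded, it
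follows that $\Gamma(a, y) \le C R_k^{2/3}$.

By \eqref{eq:Gap}, $|\E[y] - a| \le C R_k^{1/3}$. The first equation in \eqref{eq:Recursion} and \eqref{eq:Descent} now
give $a^{\nu_j} \le C R_k^{1/3}$. In view of \eqref{eq:Comparable} we have shown that
\[
  \Gamma_k \le C R_k^{2/3}, \qquad 0 < \I(u_k) \le C R_k^{4/9}.
\]
Consequently,
\[
  \I(u_{k + 1})^{-5/4} - \I(u_k)^{-5/4} \ge \frac{5}{4} \I(u_k)^{-9/4} \cdot \frac{\tau_k}{2} R_k \ge \frac{\tau_k}{C},
\]
which proves the first estimate. For $T \ge 1$, H\"older's inequality and \eqref{eq:Descent} yield
\[
  \sum_{T \le t_i < 2T} \tau_i \Gamma_i \le C T^{1/3} \Big( \sum_{t_i \ge T} \tau_i R_i \Big)^{2/3}
  \le C T^{1/3 - 8/15} = C T^{-1/5}.
\]
Summation over dyadic intervals proves the other two estimates.
\end{proof}

To keep track of the dependence of constants on the starting point we use the following notion.

\begin{definition}
A run with initial time $t_0 \ge 1$ is called \textit{$M$-regular}, if $\I(u_0) \le M t_0^{-4/5}$ and for all
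$j \in J \cup J'$ one has $0 < l_{j, 0} \le r_{j, 0} \le \delta$ and
\[
  \Big| N_j \rho^{-N_j} - \frac{t_0}{p_j(z_0)} \Big| \le M t_0^{9/10} \quad
  \text{for } \rho \in \{ l_{j, 0}, r_{j, 0} \}.
\]
\end{definition}

\begin{lemma} \label{lem:Entrance}
Let $a_{j, 0} \ge \alpha > 0$ for all $j$. There exist $k_0$ and $M$, depending only on the problem, the step sizes and
$\alpha$, such that the run $\{ u_{k_0 + k} \}_{k \ge 0}$ with initial time $1$ is $M$-regular.
\end{lemma}

\begin{proof}
The functional $\I$ is bounded on $\F$. Hence Lemma~\ref{lem:Energy} and \eqref{eq:Comparable} provide $T$, independent
of the run, such that $a_{j, k} \le \delta/2$ whenever $t_k \ge T$. For these $k$ one has
$y_{j, k + 1} \le (y_{j, k} - \tau_k \delta / (2B))_+$ on $[\delta, 1]$. Thus $r_{j, k} \le \delta$ whenever
$t_k \ge T + 1 + 2B/\delta$. Let $k_0$ be the first such index that is at least the number $k_1$ from
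Lemma~\ref{lem:Positivity}. Then $2^{-k_0} \alpha \le l_{j, k_0} \le r_{j, k_0} \le \delta$ for all $j$, and it remains
to take $M$ large enough.
\end{proof}

\begin{lemma} \label{lem:Tracking}
For an $M$-regular run put $s_k = \gamma \log(t_k / t_0)$ and $D_{j, k} = N_j a_{j, k}^{-N_j}$. There exists
$\zeta \in Z$ such that for all $k \ge 0$ and $j \in J \cup J'$
\[
  r_{j, k} \le C t_k^{-1/N_j}, \qquad
  \Big| \frac{D_{j, k}}{t_k} - \frac{1}{p_j(z_k)} \Big| \le C t_k^{-1/10}, \qquad
  |z_k - \phi_{s_k}(\zeta)| \le C t_k^{-1/10},
\]
where $C$ depends only on the problem and $M$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the variables $a_j$.} Regularity, together with $r_{j, 0} \le 1$ and $1 \le p_j \le 4$, gives
$t_0 / C \le r_{j, 0}^{-N_j} \le l_{j, 0}^{-N_j} \le C t_0$. So \eqref{eq:Crude} holds for every $j$, which proves the
first estimate. The point $z_{k + 1}$ is a point of $Z$ nearest to
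\begin{equation} \label{eq:Trial}
  \widetilde{z}_k = z_k - \tau_k \sum_{j \in J} \frac{\gamma \nabla g_j(z_k)}{D_{j, k}}
  - \tau_k \sum_{j \in J \cup J'} \Gamma(a_{j, k}, y_{j, k}) \nabla b_j(z_k).
\end{equation}
Hence $|z_{k + 1} - z_k| \le 2 |\widetilde{z}_k - z_k| \le C \tau_k (t_k^{-1} + \Gamma_k)$. For $j \in J'$ one also has
$|q_{j, k} - 1| \le C t_k^{-1/5}$. By Lemma~\ref{lem:Energy}, condition \eqref{eq:Slow} is satisfied for all $j$.
Multiplying \eqref{eq:Law} by $N_j$ and using \eqref{eq:QB}, \eqref{eq:Passive} and regularity, we get
\begin{equation} \label{eq:D}
  \Big| D_{j, k} - \frac{t_0}{p_j(z_0)} - \sum_{i < k} \tau_i \frac{\widehat{p}_j(z_i)}{p_j(z_i)^2} \Big|
  \le C t_k^{9/10}, \qquad j \in J \cup J'.
\end{equation}

\textbf{Step 2: the deviation from the flow in one step.} Put
\[
  \varepsilon_k = \max_{j \in J \cup J'} \Big| \frac{D_{j, k}}{t_k} - \frac{1}{p_j(z_k)} \Big|, \qquad
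  \widehat{z}_k = \phi_{s_{k + 1} - s_k}(z_k), \qquad \theta_k = |z_{k + 1} - \widehat{z}_k|.
\]
For $j \in J$ both $1/p_j$ and $\widehat{p}_j / p_j^2$ are at least $1/18$. By \eqref{eq:D} there is $T_1$, depending only
on the problem and $M$, such that $D_{j, k} \ge t_k / 20$ for $j \in J$ and $t_k \ge T_1$. For these indices
$|t_k / D_{j, k} - p_j(z_k)| \le 60 \varepsilon_k$.

Since $\widehat{z}_k \in Z$, one has $\theta_k \le 2 |\widetilde{z}_k - \widehat{z}_k|$. Moreover,
$\widehat{z}_k = z_k + \gamma \tau_k V(z_k) / t_k + O(\tau_k^2 / t_k^2)$. Comparing this with \eqref{eq:Trial} by means of
\eqref{eq:Decomposition}, and using $120 \gamma K_1 \le 1/8$, we obtain
\begin{equation} \label{eq:Theta}
  \theta_k \le \frac{\tau_k \varepsilon_k}{8 t_k} + C \tau_k \Gamma_k + C \frac{\tau_k}{t_k^2}.
\end{equation}
After increasing $C$ this also holds for $t_k < T_1$, because $\theta_k \le C \tau_k$ for all $k$.

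\textbf{Step 3: closing the estimates.} The curve $z(t) = \phi_{\gamma \log(t/t_k)}(z_k)$ satisfies
$dz/dt = \gamma V(z)/t$. By the definition of $\widehat{p}_j$,
\[
  \frac{d}{dt} \, \frac{t}{p_j(z(t))} = \frac{\widehat{p}_j(z(t))}{p_j(z(t))^2}.
\]
Integrate over $[t_k, t_{k + 1}]$. As $1/p_j$ is $1$-Lipschitz on $Z$ and $t_{k + 1} \le 2 t_k$, we find
\[
  \Big| \frac{t_{k + 1}}{p_j(z_{k + 1})} - \frac{t_k}{p_j(z_k)} - \tau_k \frac{\widehat{p}_j(z_k)}{p_j(z_k)^2} \Big|
  \le 2 t_k \theta_k + C \frac{\tau_k}{t_k}.
\]
Sum these inequalities and use \eqref{eq:D}, \eqref{eq:Theta} and Lemma~\ref{lem:Energy}. The result is
\[
  t_k \varepsilon_k \le C_2 t_k^{9/10} + \frac{1}{4} \sum_{i < k} \tau_i \varepsilon_i \quad \forall k \ge 0.
\]
Since $\sum_{i < k} \tau_i t_i^{-1/10} \le 2 t_k^{9/10}$, induction gives $\varepsilon_k \le 2 C_2 t_k^{-1/10}$, which is
the second estimate. From \eqref{eq:Theta} and Lemma~\ref{lem:Energy} we now get
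\begin{equation} \label{eq:Tail}
  \sum_{t_i \ge T} \theta_i \le C T^{-1/10} \quad \forall T \ge t_0.
\end{equation}

\textbf{Step 4: shadowing.} By Gronwall's inequality, $\phi_s$ is $e^{K|s|}$-Lipschitz on $Z$. Put
$\zeta_i = \phi_{-s_i}(z_i) \in Z$ and note that $\zeta_i = \phi_{-s_{i + 1}}(\widehat{z}_i)$. As
$\gamma K \le 1/20$, for $i \ge k$ one has
\[
  |\phi_{s_k}(\zeta_{i + 1}) - \phi_{s_k}(\zeta_i)| \le (t_{i + 1} / t_k)^{1/20} \theta_i.
\]
By \eqref{eq:Tail}, the sum of the right-hand sides over $i \ge k$ is at most
\[
  C \sum_{\ell \ge 0} 2^{\ell/20} (2^{\ell} t_k)^{-1/10} \le C t_k^{-1/10}.
\]
For $k = 0$ this shows that $\zeta_i$ converges to some $\zeta \in Z$. For general $k$ it gives the third estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Universality}]
Take the integrand \eqref{eq:Integrand} with $J' = \emptyset$. By Lemmas~\ref{lem:Entrance} and \ref{lem:Tracking},
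$r_{j, k} \to 0$, so that $a_k \to 0$ and $y_k \to 0$ in $L^2$. The same lemmas give \eqref{eq:Shadowing} for $k \ge k_0$
with $t_k - t_{k_0} + 1$ in place of $t_k$. The logarithms of these two times differ by $O(1/t_k)$, and $Z$ is bounded.
Hence \eqref{eq:Shadowing} holds as stated. Applying $\phi_{-\gamma \log t_k}$ we get
\begin{equation} \label{eq:Phase}
  \big| \phi_{-\gamma \log t_k}(z_k) - \zeta \big| \le C t_k^{-1/20},
\end{equation}
which shows that $\zeta$ is unique.

Let $Z$ be convex. Then a run is determined by $u_0$, and each $z_k$ depends continuously on $u_0$. The constant in
\eqref{eq:Phase} is locally uniform on $\F_+$. Therefore $\zeta = \zeta(u_0)$ is continuous.

It remains to describe the range. For $T \ge 1$ and $z \in Z$ let $u^T(z)$ be the starting point with
\[
  z_0 = z, \qquad a_{j, 0} = \big( 3 p_j(z) / T \big)^{1/3}, \qquad y_{j, 0} = \mathbf{1}_{[0, a_{j, 0}]}.
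\]
Here $l_{j, 0} = r_{j, 0} = a_{j, 0}$ and $\I(u^T(z)) = 100 n K \gamma / T$. For all large $T$ the run from $u^T(z)$ with
initial time $T$ is thus $M$-regular, with $M$ independent of $T$ and $z$. Let $\Xi_T(z)$ be the point given by
Lemma~\ref{lem:Tracking}. The case $k = 0$ of that lemma reads $|\Xi_T(z) - z| \le C T^{-1/10}$. By the uniqueness just
proved, $\Xi_T(z) = \phi_{\gamma \log T}(\zeta(u^T(z)))$, so $\Xi_T$ is continuous.

Let $z_*$ be the centre of a closed ball of positive radius contained in $Z$. For large $T$ the map
$z \mapsto z_* + z - \Xi_T(z)$ sends this ball into itself. By Brouwer's theorem, $\Xi_T(z) = z_*$ for some $z$. Then
$\zeta(u^T(z))$ lies on the orbit of $z_*$.
\end{proof}

The times $\gamma \log t_k$ tend to infinity and their increments tend to zero. Hence the set of cluster points of
$\{ z_k \}$ is exactly the limit set of the trajectory $\phi_s(\zeta)$ as $s \to +\infty$.

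\begin{corollary} \label{crlr:Divergence}
Each of the following properties is possessed by some problem from Theorem~\ref{thrm:Universality}, for all step sizes
allowed there.
\begin{enumerate}
\item For every run starting in $\F_+$, the cluster points of $\{ x_k \}$ fill a circle.

\item The sets $A$ and $Y$ are convex, and $\{ x_k \}$ diverges for all $u_0$ in a nonempty relatively open subset of
$\F$.

\item The sets $A$ and $Y$ are convex, and for some run the set of cluster points of $\{ z_k \}$ equals $\Lambda$. Here
$\Lambda$ is the limit set of any prescribed forward trajectory of a polynomial vector field $W$, provided the closure of
the trajectory lies in the open unit ball.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement take $V(z) = (-z^{(2)}, z^{(1)})$ and let $Z$ be the unit circle. For the second take the same
field on the closed unit disc. The set of $u_0 \in \F_+$ with $\zeta(u_0) \ne 0$ is then open and nonempty. For the third
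let $Z$ be the closed unit ball and $V = (1 - |z|^2) W$. The ball is invariant, and the prescribed trajectory is a forward
trajectory of $V$ up to a change of time.
\end{proof}

After rescaling, the third statement applies to every bounded trajectory of a polynomial system, for example to the
trajectories of the Lorenz system. Discretization of the distribution restores convergence, but not uniformly.

\begin{corollary} \label{crlr:Scenarios}
Consider the problem from the first statement of Corollary~\ref{crlr:Divergence}, a sufficiently small constant step
size, and a point $u_0 \in \F_+$ with continuous $y_0$. Let finitely supported probability measures $P_\ell$ on $[0, 1]$
converge weakly to $P$, and let $(x_k^\ell, y_k^\ell)$ be the run from $u_0$ with $P_\ell$ in place of $P$. Then the length
$\sum_k |x_{k + 1}^\ell - x_k^\ell|$ is finite for each $\ell$ and tends to infinity as $\ell \to \infty$.
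\end{corollary}

\begin{proof}
For a polynomial on a compact semialgebraic subset of a Euclidean space, gradient projection sequences with a constant
step size less than $1/L$ have finite length \cite[Sect.~5]{ABS}. This proves the first claim. For a small step size the
points that are projected onto the circle have norm at least $1/2$, so all projections involved are single-valued and
Lipschitz. Define $y_k^\ell$ on the whole of $[0, 1]$ by \eqref{eq:Method}. Induction on $k$ shows that $y_k$ is
continuous, $x_k^\ell \to x_k$, and $y_k^\ell \to y_k$ uniformly. Since $\sum_k |x_{k + 1} - x_k| = \infty$, Fatou's lemma
gives the second claim.
\end{proof}

\begin{remark}
In Theorem~\ref{thrm:Universality} the first stage objective $Q(a, z) = \frac{1}{3} \sum_j q_j(z) a_j^3$ is itself a
polynomial. For semialgebraic $Z$, gradient projection with a small constant step size applied to $Q$ converges. The
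divergence is thus caused by updating the policy instead of solving the second stage problem. The coefficients $b_j$ do
not appear in $Q$ at all.
\end{remark}

\subsection{Nonconvex Recourse}
\label{subsect:Nonconvex}

The runs in Theorem~\ref{thrm:Universality} are relatively compact in $X$. We now let a periodic motion of the first stage
rotate a second stage variable at a speed that depends on the scenario. This destroys compactness.

\begin{theorem} \label{thrm:NoClusterPoints}
There exist a compact algebraic curve $Z \subset \R^6$, a polynomial $f$ and $\overline{\tau} > 0$ such that the problem
$(\mathcal{P})$ with $A = [0, 1]^{17} \times Z$ and $Y = [0, 1]^{17} \times \mathbb{S}$ has the following property. For
any step sizes $\tau_k \in (0, \overline{\tau}]$ with $\sum_k \tau_k = \infty$ and any run starting in $\F_+$, the values
$\I(u_k)$ converge to the optimal value, no subsequence of $\{ u_k \}$ converges in $X$, and every weak cluster point of
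$\{ u_k \}$ is infeasible.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb{C}$, keeping the real inner product. Let $J'$ have four elements, and let the vectors $e_j$,
$j \in J'$, be $1, \ii, -1, -\ii$. Write $z = (\xi, v) \in \mathbb{C} \times \R^{J'}$ and put
\begin{gather*}
  Z = \big\{ (\xi, v) \bigm| |\xi|^2 = 1, \enspace v_j (3 + \langle e_j, \xi \rangle) = 1 \enspace \forall j \in J' \big\},
  \\
  V(\xi, v) = \Big( \ii \xi, \big( - v_j^2 \langle e_j, \ii \xi \rangle \big)_{j \in J'} \Big).
\end{gather*}
The set $Z \subset [-1, 1]^6$ is a periodic orbit of $V$, along which $\xi$ rotates with unit speed. Let $\gamma$ be
chosen for $V$ as in Subsection~\ref{subsect:Linear}, and for $j \in J'$ define
\[
  p_j(z) = 3 + \Big\langle e_j, \frac{\xi}{1 - \ii \gamma} \Big\rangle, \qquad b_j(z) = \frac{225}{8} p_j(z)^2 v_j.
\]
Then $\widehat{p}_j = 3 + \langle e_j, \xi \rangle$, and \eqref{eq:Passive} holds. Let $f$ be given by
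\eqref{eq:Integrand}. By Lemma~\ref{lem:Energy}, $\I(u_k) \to 0$. By Lemma~\ref{lem:Entrance} we may discard finitely many
iterates and assume that the run is $M$-regular with $t_0 = 1$.

Lemma~\ref{lem:Tracking} gives $a_{j, k}^5 = 5 p_j(z_k) / t_k + O(t_k^{-11/10})$ for $j \in J'$. Since
$\sum_{j \in J'} p_j(z) e_j = 2 \xi / (1 - \ii \gamma)$, the same lemma shows that for some $s_* \in \R$
\[
  - \nabla_w f = \frac{\gamma \omega}{20} \sum_{j \in J'} a_{j, k}^5 e_j
  = \frac{\gamma}{t_k} \kappa(\omega) e^{\ii (s_k + s_*)} + O(t_k^{-11/10}), \qquad
  \kappa(\omega) = \frac{\omega}{2 \sqrt{1 + \gamma^2}},
\]
at the $k$th iterate. Here and below the errors are uniform in $\omega$. If $|w| = 1$ and $|F| \le 1/2$, then the
projection of $w + F$ onto $\mathbb{S}$ is obtained by rotating $w$ through the angle
$\operatorname{Im}(F \overline{w}) + O(|F|^2)$. Hence $w_k = e^{\ii (s_k + s_* + \chi_k)}$, where the real measurable
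functions $\chi_k$ satisfy
\[
  \chi_{k + 1} - \chi_k = - (s_{k + 1} - s_k) (1 + \kappa \sin \chi_k) + O(\tau_k t_k^{-11/10}).
\]
This is a discretization of Adler's equation \cite{Adler} in the regime without phase locking. Put
\[
  \varrho(\omega) = \sqrt{1 - \kappa(\omega)^2}, \qquad
  \Theta_\omega(\chi) = \int_0^{\chi} \frac{\varrho(\omega) \, d\vartheta}{1 + \kappa(\omega) \sin \vartheta}.
\]
Then $\Theta_\omega(\chi + 2\pi) = \Theta_\omega(\chi) + 2\pi$. By Taylor's formula, the increments of
$\Theta_\omega(\chi_k(\omega)) + \varrho(\omega) s_k$ are $O(\tau_k t_k^{-11/10})$ and hence summable. So this sequence
converges uniformly to a measurable function $\beta(\omega)$.

As $\kappa \le 1/2$, the $2\pi$-periodic functions $\exp(\ii \Theta_\omega^{-1}(\cdot))$ have uniformly bounded second
derivatives. Their Fourier coefficients therefore satisfy $|c_\ell(\omega)| \le C / (1 + \ell^2)$, and
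\[
  e^{\ii \chi_k(\omega)} = \sum_{\ell \in \mathbb{Z}} c_\ell(\omega) e^{\ii \ell \beta(\omega)}
  e^{- \ii \ell \varrho(\omega) s_k} + o(1)
\]
uniformly in $\omega$. One has $\varrho' \ne 0$ on $(0, 1]$ and $s_k \to \infty$. After the change of variable
$\omega \mapsto \varrho(\omega)$, the Riemann--Lebesgue lemma shows that each term with $\ell \ne 0$ tends weakly to zero
in $L^2$. Thus $e^{\ii \chi_k}$ converges weakly to
\[
  c_0 = \frac{1}{2\pi} \int_0^{2\pi} \frac{\varrho \, e^{\ii \vartheta} \, d\vartheta}{1 + \kappa \sin \vartheta}
  = - \frac{\ii \kappa}{1 + \varrho}.
\]
Every weak cluster point $w_*$ of $\{ w_k \}$ is the product of $c_0$ and a constant of modulus one. Hence
$0 < |w_*(\omega)| \le 1/2$ for $\omega > 0$, and $w_*$ is infeasible. A strong cluster point of the run would be a
feasible weak cluster point, so there is none.
\end{proof}

\begin{remark}
The nonconvexity of the second stage can be moved from the constraint to the objective. Replace $\mathbb{S}$ by the closed
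unit disc and add $(1 - |w|^2)/2$ to $f$. Let the step size $\tau$ be constant and sufficiently small, and let
$|w_0| = 1$. Then $|w_k| = 1$ for all $k$, the added term vanishes along the run, and $w_k$ is updated as before with
$\tau / (1 + \tau)$ in place of $\tau$. The proof applies with $\kappa$ divided by $1 + \tau$. The weak cluster points are
now feasible. None of them is stationary, because $w_*(\omega)$ is an interior point of the disc and
$\nabla_w f = - w_*(\omega) \ne 0$ there.
\end{remark}

\section{Conclusions}

The convergence theory of descent methods for polynomial data does not pass from finitely many scenarios to a continuous
distribution when the policy is among the variables. Already for linear recourse over a cube, the gradient projection
method with small step sizes can trace any bounded orbit of a polynomial vector field, up to rescaling and a change of
time. Divergence can occur on an open set of starting points for convex constraints, and on an open dense set if the first
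stage constraints may be nonconvex. With nonconvex recourse the iterates can lose all their strong cluster points.

These results concern one method and one DC decomposition, and they concern the decisions only: in all our examples the
objective values converge to the optimal value. We do not know whether divergence is possible when $f$ is quadratic in
$(x, y)$ and the constraints are polyhedral, nor what the least first stage dimension is in which it occurs.

\end{document}
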